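\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\pG}{\mathtt{p}_G}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmax}{argmax}

\title{The best possible Fisher expansion:\\ effective dimension and statistical curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spokoiny's Fisher expansion for the penalized MLE has a remainder of order $\pG/\sqrt n$, where $\pG$ is the effective dimension. We ask whether another estimator or another parametrization can do better. We allow the normalized score to be approximated by an affine function of any statistic with values in $\R^k$, with coefficients that depend arbitrarily on the true parameter. The model is i.i.d., smooth and correctly specified, and it satisfies dimension-free moment conditions.

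Without a penalty, if the dimension $p$ tends to infinity, $k\ge p$ and $kp=o(n^2)$, the local minimax mean square of the remainder is $n^{-1}\{\sum_{j>k-p}\lambda_j+o(p^2)\}$. Here $\lambda_j$ are the eigenvalues of the curvature operator of the model. For $k=p$ the sum is Efron's squared curvature, and the formula covers the whole range $p=o(n)$. For a class of quadratic penalties that includes Sobolev penalties, we prove upper and lower bounds of this form near the center of the penalty. In linear and logistic regression with Gaussian design they coincide and are of order $\pG^2/n$, provided that $\pG\to\infty$ and $p\le k\ll\min(\pG^2,n^2/\pG)$. In this setting no estimator and no parametrization can avoid the condition ``$\pG^2/n$ is small''.
\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 62F12. Secondary 62B10, 62C20, 62J12.

\tableofcontents

\section{Introduction}

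The Fisher Theorem says that the standardized error of the maximum likelihood estimator is close to the normalized score. It reduces the study of a nonlinear estimator to that of a sum of independent vectors. Spokoiny \cite{Sp} gave a finite sample version under a quadratic penalty. In the i.i.d.\ case the stated error is of order $\pG/\sqrt n$, where $\pG$ is the \emph{effective dimension}. This paper asks how much of this error is caused by the method of estimation and how much belongs to the model.

The first issue is the \emph{critical dimension}. The condition $p^2/n\to0$ on the parameter dimension is familiar from Portnoy \cite{Po}. Andresen and Spokoiny \cite{AS} constructed a model in which the expansion of the profile MLE fails without it. For the likelihood ratio in logistic regression, sharp conditions on the dimension were recently obtained in \cite{CPZ,NSSU}. Each of these negative results concerns one particular statistic.

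The second issue is the \emph{choice of the estimator and of the parametrization}. A failure of the MLE at $p^2\asymp n$ is often due to its bias. Bias reduction gives efficient estimators of sufficiently smooth scalar functionals in normal models of dimension $n^a$ for any $a<1$; see \cite{KZ}. In an exponential family the Fisher expansion even becomes exact after passing to the mean parameter. So one may hope that a good estimator in good coordinates always removes the constraint on $p^2/n$. We show that it does not.

The obstruction is \emph{statistical curvature}. In fixed dimension its role is known from the theory of second order efficiency of Fisher \cite{Fi}, Rao \cite{Ra} and Efron \cite{Ef}. Rao's criterion, the residual variance in an approximation of the score by a polynomial in the estimator, is the closest predecessor of ours. Amari \cite{Am} treats several parameters and the recovery of lost information by additional statistics. This theory relies on stochastic expansions of regular estimators, in a fixed smooth parametrization of a fixed model. Here the statistic and the parametrization are arbitrary, and the dimension may be almost as large as $n$. We know of no earlier lower bound in this generality.

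\medskip
We now describe the set-up. Let $Y_1,\dots,Y_n$ be i.i.d.\ with a positive density $e^{\ell(y,\theta)}$, where $\theta$ lies in a closed ball $U\subset\R^p$ centered at the origin. For a symmetric matrix $G$ put
\[
L(t)=\sum_{i=1}^n\ell(Y_i,t),\qquad L_G(t)=L(t)-\|Gt\|^2/2 .
\]
When the true parameter is $\theta$, the target, the penalized information matrix and the normalized score are
\[
\theta_G^*=\argmax_{t\in U}\E_\theta L_G(t),\qquad
D_G^2=-\E_\theta\nabla^2L_G(\theta_G^*),\qquad
\xi_G(\theta)=D_G^{-1}\nabla L_G(\theta_G^*).
\]
Under the conditions of \cite[Section 3]{Sp}, the expansion stated there for the maximizer $\tilde\theta_G$ of $L_G$ is
\begin{equation}\label{spok}
\|D_G(\tilde\theta_G-\theta_G^*)-\xi_G(\theta)\|\le C(\pG+x)/\sqrt n
\end{equation}
with probability at least $1-5e^{-x}$.

An \emph{expansion of size $k$} consists of a statistic $T$ with values in $\R^k$ and of measurable functions $A(\theta)\in\R^{p\times k}$ and $a(\theta)\in\R^p$. Its remainder is
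\begin{equation}\label{rem}
R(\theta)=A(\theta)T-a(\theta)-\xi_G(\theta).
\end{equation}
Size $k=p$ covers \eqref{spok}, with any estimator in place of $\tilde\theta_G$ and any deterministic centering and scaling. It also covers any smooth change of parametrization, which only rotates $\xi_G(\theta)$. Larger sizes allow auxiliary statistics, such as entries of the observed information matrix.

Our result is simplest for $G=0$. Normalize the Fisher information at the origin to be the identity. Let $W$ be the residual of $\nabla^2\ell(Y,0)$ after linear regression on the score, and let $\gamma^2=\E_0\|W\|_F^2$. This is a multiparameter form of Efron's squared curvature. Under the moment conditions of Section~\ref{Scond} one has $\gamma\le Cp$. We prove that for $p\to\infty$ and $p=o(n)$,
\[
\inf_{\text{size }p}\ \sup_{\theta\in\Theta_n}\E_\theta\|R(\theta)\|^2=\frac{\gamma^2+o(p^2)}{n},
\]
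where $\Theta_n$ is a ball of radius slightly larger in order than $\sqrt{p/n}$. Thus the rate in \eqref{spok} is locally unimprovable exactly for the models with $\gamma\asymp p$. As long as $kp=o(n^2)$, the best use of $k-p$ further coordinates of $T$ is to remove the $k-p$ leading principal components of $W$.

The difficulty in the lower bound is that nothing is assumed about $A(\cdot)$, so one cannot differentiate \eqref{rem} as in a Cram\'er--Rao argument. Instead we draw several parameter values at which one and the same value of $T$ gives a small remainder. The scores at these values, stacked into a long vector, must then lie near an affine subspace of dimension $k$. We show that this is less likely than finding such parameter values.

Section~\ref{Smain} states and proves the results. Section~\ref{Sex} gives examples. The appendix contains the bounds for quadratic forms and random matrices that the proofs need.

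\section{Fisher expansions for arbitrary statistics}\label{Smain}

The model, $p$, $G$ and $k$ may all depend on $n$, and limits are taken as $n\to\infty$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $s=\nabla\ell(Y,0)$ and $H=\nabla^2\ell(Y,0)$, and choose coordinates in which the Fisher information at the origin is the identity and $G$ is diagonal.

\subsection{Effective dimension and curvature}

As in \cite{Sp}, define
\[
B=(I+G^2/n)^{-1}=\diag(b_1,\dots,b_p),\qquad 1\ge b_1\ge\dots\ge b_p>0,\qquad \pG=\tr B .
\]
Let $p_0$ be the number of indices with $b_j\ge1/2$. For $G=0$ we have $p_0=\pG=p$.

The regression of the Hessian on the score is
\begin{equation}\label{W}
H=-I+\Gamma(s)+W,\qquad \Gamma(x)=\E_0\bigl[(x^\top s)H\bigr].
\end{equation}
Under $\P_0$ the entries of $W$ are centered and uncorrelated with $s$. Put $M=B^{1/2}WB$. The \emph{curvature operator} is the covariance operator of $M$ under $\P_0$, acting on matrices with the Frobenius product. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\dots$, continued by zeros, and set
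\[
\Lambda_G(j)=\sum_{i>j}\lambda_i .
\]
For $G=0$ we have $\Lambda_0(0)=\gamma^2$.

\subsection{Conditions}\label{Scond}

Fix a constant $K\ge1$. The radius of $U$ is fixed and sufficiently small in terms of $K$, which can be arranged by shrinking $U$. The first condition collects the usual identities for a correctly specified model.

\begin{description}
\item[$(\boldsymbol{\ell})$] \emph{The function $\ell(y,\cdot)$ is three times continuously differentiable, $\E_\theta\nabla\ell(Y,\theta)=0$ on $U$, and $\Var_0s=-\E_0H=I$.}
\end{description}

The second condition involves only one-dimensional marginals, like the conditions $(ed_0)$ and $(ed_2)$ of \cite{Sp}. It asks for fewer moments of the Hessian and for one more derivative.

\begin{description}
\item[$(\boldsymbol{m})$] \emph{For all $\theta,t\in U$ and all unit vectors $u,v,w$,}
\[
\E_\theta e^{|u^\top s|/K}\le2,\qquad
\E_\theta\bigl|u^\top\nabla^2\ell(Y,t)v\bigr|^4\le K^4,\qquad
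\E_\theta\bigl|\nabla^3\ell(Y,t)[u,v,w]\bigr|^2\le K^2 .
\]
\end{description}

The last condition says that the effective dimension is not carried by vanishing eigenvalues. Its second part holds for $G=0$ and for Sobolev penalties.

\begin{description}
\item[$(\boldsymbol{G})$] \emph{It holds $\pG\to\infty$, $\pG=o(n)$, and}
$\displaystyle\lim_{b\downarrow0}\ \limsup_{n\to\infty}\ \pG^{-1}\sum_{j\colon b_j<b}b_j=0$.
\end{description}

The true parameter ranges over the local set
\[
\Theta_n=\{\theta\colon n\|\theta\|^2+\|G\theta\|^2\le\tau\pG\},
\]
where $\tau=\tau_n$ is any sequence with $\tau\to\infty$ and $\tau^2\pG/n\to0$. Apart from the factor $\tau$, which may grow arbitrarily slowly, this is the concentration set of \cite{Sp} at the origin.

\subsection{Lower and upper bounds}

\begin{theorem}\label{Tlow}
Suppose $(\ell)$, $(m)$ and $(G)$. Let $k\ge p$ and $k\pG=o(n^2)$. Then for every $\eta>0$ and every sequence of expansions of size $k$,
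\[
\sup_{\theta\in\Theta_n}\P_\theta\Bigl(n\|R(\theta)\|^2>\Lambda_G(k-p_0)-\eta\,\pG^2\Bigr)\to1 .
\]
\end{theorem}

\begin{theorem}\label{Tup}
Suppose $(\ell)$, $(m)$ and $(G)$, and let $k\ge p$. There are expansions of size $k$ with
\[
\sup_{\theta\in\Theta_n}n\,\E_\theta\|R(\theta)\|^2\le\Lambda_G(k-p)+o(\pG^2).
\]
\end{theorem}

Let $\mathcal R_n(k)$ be the infimum of $\sup_{\theta\in\Theta_n}\E_\theta\|R(\theta)\|^2$ over all expansions of size $k$.

\begin{corollary}\label{Cexact}
Assume the conditions of Theorem~\ref{Tlow}. Suppose also that $G=0$, or $k/p\to\infty$, or $\lambda_1+\dots+\lambda_p=o(\pG^2)$. Then
\[
n\,\mathcal R_n(k)=\Lambda_G(k-p)+o(\pG^2).
\]
\end{corollary}

\begin{proof}
The two bounds differ by $\sum_{k-p<j\le k-p_0}\lambda_j$. This sum is empty for $G=0$. It is at most $\lambda_1+\dots+\lambda_p$, and also at most $p\Lambda_G(0)/(k-p+1)$. Finally, $\Lambda_G(0)\le C\pG^2$ by \eqref{frob} below.
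\end{proof}

\begin{remark}
Let $G=0$ and $k=p$, with $p\to\infty$ and $p=o(n)$. If $\gamma\asymp p$, the theorems show that the remainder can tend to zero in probability, uniformly on $\Theta_n$, if and only if $p^2/n\to0$. If $\gamma=o(p)$, some expansion has a remainder $o(p/\sqrt n)$ on $\Theta_n$. We do not determine its exact order in that case.
\end{remark}

\begin{remark}
The lower bound extends to any larger set of data distributions, in particular to classes that allow misspecification. The upper bound is local. For $G=0$ any interior point of the model can serve as the origin. With a penalty, the lower bound still involves $p$ through the requirement $k\ge p$, and it may be void when $p$ is of order $\pG^2$ or larger.
\end{remark}

\subsection{A local expansion of the score}

From now on $C$ and $c$ denote positive constants that depend only on $K$. For a function $f$ of one observation write
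\[
\wh f=n^{-1/2}\sum_{i=1}^nf(Y_i).
\]
For a random element $Z$ of a Euclidean space, let $\Lambda(Z,j)$ be the sum of all but the $j$ largest eigenvalues of $\Var Z$. Equivalently,
\begin{equation}\label{var}
\Lambda(Z,j)=\min_P\E\|P(Z-\E Z)\|^2,
\end{equation}
where $P$ runs over the orthogonal projections of corank at most $j$.

By $(m)$ we have $\|\Gamma(x)\|\le K\|x\|$. Also, for unit $u,v$, the variables $u^\top Wv$ and $u^\top\nabla\ell(Y,t)$ have fourth moments at most $C$ under every $\P_\theta$. Minkowski's inequality then gives, for deterministic matrices $J,J'$,
\begin{equation}\label{frob}
\bigl(\E_\theta\|JWJ'\|_F^4\bigr)^{1/4}\le C\|J\|_F\|J'\|_F,\qquad
\bigl(\E_\theta\|Js\|^4\bigr)^{1/4}\le C\|J\|_F .
\end{equation}
Let $X$ be a function of one observation with $\sup_t\E_tX^2<\infty$. Integrating the derivative of the density along a segment yields
\begin{equation}\label{change}
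\E_\theta X-\E_0X=\int_0^1\E_{x\theta}\bigl[X\,\theta^\top\nabla\ell(Y,x\theta)\bigr]dx,\qquad
|\E_\theta X-\E_0X|\le C\|\theta\|\sup_{t\in U}(\E_tX^2)^{1/2}.
\end{equation}

For random vectors, $f\simeq f'$ will mean that $\|\Var_\theta(f-f')\|\le C\|\theta\|^4$. In this case $e=f-f'$ satisfies, uniformly on $\Theta_n$,
\begin{equation}\label{negl}
\E_\theta\|B^{1/2}(\wh e-\E_\theta\wh e\,)\|^2\le C\pG\|\theta\|^4\le C\tau^2\pG^3/n^2=o(\pG^2/n).
\end{equation}

\begin{lemma}\label{Lloc}
Uniformly in $\theta\in\Theta_n$,
\begin{gather*}
\theta_G^*=B\theta+O(\|\theta\|^2),\qquad \E_\theta s=\theta+O(\|\theta\|^2),\qquad \|\E_\theta W\|=O(\|\theta\|^2),\\
\Var_\theta s=I+O(\|\theta\|),\qquad n^{-1}B^{1/2}D_G^2B^{1/2}=I+O(\|\theta\|).
\end{gather*}
The matrix $N_\theta$ defined by $N_\theta x=\Gamma(x)B\theta$ satisfies $\|N_\theta\|\le K\|\theta\|$, and
\begin{equation}\label{score}
\nabla\ell(Y,\theta_G^*)\simeq s+HB\theta\simeq(I+N_\theta)(s+WB\theta).
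\end{equation}
\end{lemma}

\begin{proof}
By \eqref{change} and $(m)$, $\|\E_\theta\nabla^2\ell(Y,t)+I\|\le C(\|\theta\|+\|t\|)$. We take $U$ so small that this is at most $1/2$. Since $\E_\theta\nabla\ell(Y,\theta)=0$,
\[
\E_\theta\nabla\ell(Y,t)=\theta-t+O(\|\theta\|^2+\|t\|^2).
\]
For $t=0$ this is the claim about $\E_\theta s$. The inequality $\E_\theta L_G(\theta_G^*)\ge\E_\theta L_G(0)$ gives $\|\theta_G^*-\theta\|^2\le3\|\theta\|^2$. So $\theta_G^*$ is an interior point, and it solves $\E_\theta\nabla\ell(Y,t)=G^2t/n$. The claims about $\theta_G^*$ and $D_G$ follow. The claim about $\Var_\theta s$ follows from \eqref{change}.

Next use the identity in \eqref{change} with $X=u^\top Wv$. Replacing $\nabla\ell(Y,x\theta)$ by $s$ costs $O(\|\theta\|^2)$. Since $\E_0[X\theta^\top s]=0$, the inequality in \eqref{change} gives $\E_{x\theta}[X\theta^\top s]=O(\|\theta\|^2)$. This bounds $\E_\theta W$.

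The first relation in \eqref{score} is Taylor's formula together with the expansion of $\theta_G^*$. By \eqref{W}, the two sides of the second relation differ by $B\theta+N_\theta WB\theta$, whose covariance has norm $O(\|\theta\|^4)$.
\end{proof}

\subsection{Proof of the lower bound}

Suppose that Theorem~\ref{Tlow} fails. Then along a subsequence there are expansions of size $k$ and a number $\alpha\in(0,1)$ such that
\begin{equation}\label{contra}
\P_\theta\bigl(\sqrt n\,\|R(\theta)\|\le r\bigr)\ge\alpha\quad\text{for all }\theta\in\Theta_n,\qquad
r^2=\Lambda_G(k-p_0)-\eta\pG^2\ge0 .
\end{equation}
All statements below are for large $n$.

\paragraph{Step 1: a submodel.}
Fix a small $b\le1/2$. Let $d$ be the number of $b_j\ge b$, and let $P_d$ project onto the first $d$ coordinates. By $(G)$ we may assume $\pG/2\le d\le\pG/b$. Thus $r\le Cd$ and $p_0\le d\le k$. The submodel $\theta\in\R^d$ satisfies $(\ell)$ and $(m)$. Its residual matrix in \eqref{W} is the block $P_dWP_d$ plus a linear function of $s$, and these two terms are uncorrelated. So, by \eqref{var} and \eqref{frob}, its matrix $M^{(d)}$ satisfies under $\P_0$
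\[
\Lambda(M^{(d)},j)\ge\Lambda(P_dMP_d,j)\ge\Lambda_G(j)-\E_0\|M-P_dMP_d\|_F^2\ge\Lambda_G(j)-C\pG\sum_{i>d}b_i .
\]
Choose $b$ so that the last term is at most $\eta\pG^2/2$. With $\eta_1=\eta b^2/2$ we obtain
\begin{equation}\label{gap}
\Lambda(M^{(d)},k-d)\ge r^2+\eta_1d^2 .
\end{equation}
In particular $k\le2d^2$.

For the rest of this proof, $L,s,H,W,N_\theta,B$ and $M$ refer to the submodel. Fix $\eps\in(0,1)$, small in terms of $\eta_1$ and $K$. The constants $C_1$, and those implied by $O(\cdot)$, may depend on $K,b,\alpha,\eps$. Put
\[
\rho=8(\alpha\eps)^{-1/2},\qquad \mathcal B=\{h\in\R^d\colon\|h\|\le(\rho+2)\sqrt d\}.
\]
For $h\in\mathcal B$ the point $\theta=h/\sqrt n$ belongs to $\Theta_n$, because $\tau\to\infty$.

Multiply $R(\theta)$ by $n^{-1/2}D_G$, keep the first $d$ coordinates, and multiply by $B^{1/2}(I+N_\theta)^{-1}$. By Lemma~\ref{Lloc} and $B\ge bI$, this linear map has norm at most $1+o(1)$. Apply the first relation of \eqref{score} in the full model and the second in the submodel. By \eqref{negl} and \eqref{contra} there are measurable $A_1(h)$, $a_1(h)$ such that, with $\P_\theta$-probability at least $\alpha-o(1)$,
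\begin{equation}\label{success}
\|F(h)-A_1(h)T-a_1(h)\|\le r+\eps d,\qquad\text{where}\quad F(h)=\sqrt n\,B^{1/2}\wh s+\wh Mh .
\end{equation}
Moreover, $\E_\theta\|\wh Mh\|^2\le C(d+n\|\theta\|^4)\|h\|^2=O(d^2)$.

Let $\mathcal S_y$ be the set of $h\in\mathcal B$ for which the sample $y$ satisfies both \eqref{success} and $\|\wh Mh\|\le C_1d$. For $C_1$ large, the event $h\in\mathcal S_y$ has $\P_{h/\sqrt n}$-probability at least $\alpha/2$ for every $h\in\mathcal B$.

\paragraph{Step 2: the sets $\mathcal S_y$ have a large Gaussian measure.}
Give $h$ the prior $\mathcal N(0,\eps^{-1}I)$ conditioned on $\mathcal B$. Put $v=1/(1+\eps)$ and $\nu_y=\mathcal N(v\wh s,vI)$. The density of the posterior $\pi_y$ with respect to $\nu_y(\cdot\mid\mathcal B)$ is proportional to $e^{\Delta(h)}$, where
\[
\Delta(h)=L(h/\sqrt n)-h^\top\wh s+\|h\|^2/2 .
\]
The gradient $\nabla\Delta(h)$ equals $\wh f$ for $f=\nabla\ell(Y,\theta)-s+\theta$. Hence
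\[
\E_\theta\|\nabla\Delta(h)\|^2\le Cd\|\theta\|^2+Cn\|\theta\|^4=O(d^2/n).
\]
A Gaussian law with covariance $vI\le I$, conditioned on a convex set, satisfies the logarithmic Sobolev inequality
\begin{equation}\label{LSI}
\KL(\pi\,\|\,\nu)\le\frac12\int\Bigl\|\nabla\log\frac{d\pi}{d\nu}\Bigr\|^2d\pi ;
\end{equation}
see \cite{BL}. So $\KL(\pi_y\,\|\,\nu_y(\cdot\mid\mathcal B))$ has mean $O(d^2/n)$ under the marginal law of the data. Under the same law $\E\|\wh s\|^2\le4d/\eps$ and $\E\pi_y(\mathcal S_y)\ge\alpha/2$. Let $\mathcal Y$ be the set of samples with
\[
\pi_y(\mathcal S_y)\ge\alpha/4,\qquad \|\wh s\|\le\rho\sqrt d,\qquad
\KL(\pi_y\,\|\,\nu_y(\cdot\mid\mathcal B))\le C_1d^2/n .
\]
By Markov's inequality its marginal probability is at least $\alpha/4-\alpha/16-\alpha/16=\alpha/8$. Therefore $\P_{\theta_1}(\mathcal Y)\ge\alpha/8$ for some $\theta_1\in\mathcal B/\sqrt n$.

On $\mathcal Y$ we have $\nu_y(\mathcal B)\ge3/4$. The inequality $\pi(S)\log\{1/\nu(S)\}\le\KL(\pi\|\nu)+\log2$ now gives, with a larger $C_1$,
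\begin{equation}\label{mass}
\nu_y(\mathcal S_y)\ge\exp\{-C_1(1+d^2/n)\},\qquad y\in\mathcal Y .
\end{equation}

From here on the data have the law $\P_{\theta_1}$, and $\E_1$ denotes the expectation over them. Note that $\|\theta_1\|\to0$. By \eqref{var}, \eqref{frob} and \eqref{change}, this change of law alters $\Lambda(M,j)$ by $o(d^2)$, uniformly in $j$. By \eqref{change}, the covariance of $u^\top s$ and $w^\top Mw'$ is $o(1)$, uniformly over unit vectors.

\paragraph{Step 3: many parameter values for one sample.}
Put
\[
m=\lceil k/(\eps^2d)\rceil,\qquad \sigma^2=\delta/m,\qquad X=s-\E_1s,
\]
where the constant $\delta\in(0,1]$ is chosen later. Let $\varphi_{t}$ be the density of $\mathcal N(0,tI_d)$, and let $\mathcal Y_z=\mathcal Y\cap\{\|\wh X-z\|\le2\sigma\sqrt d\}$. Then
\[
\int\E_1\bigl[\varphi_{\sigma^2}(z-\wh X)1_{\mathcal Y_z}\bigr]dz\ge\tfrac34\P_{\theta_1}(\mathcal Y)\ge\alpha/16 .
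\]
Since $\varphi_{1+\sigma^2}$ integrates to one, there is a point $z$ with
\begin{equation}\label{omega}
\E_1[\omega1_{\mathcal Y_z}]\ge\alpha/16,\qquad\text{where}\quad
\omega=\varphi_{\sigma^2}(z-\wh X)/\varphi_{1+\sigma^2}(z).
\end{equation}
The set $\mathcal Y_z$ is not empty, so $\|z\|=O(\sqrt d)$.

Let $\mu=v(z+\sqrt n\,\E_1s)$ and $\nu=\mathcal N(\mu,vI)$. For $y\in\mathcal Y_z$ the Cauchy--Schwarz inequality gives
\[
\nu_y(\mathcal S_y)^2\le\nu(\mathcal S_y)\exp(\|v\wh s-\mu\|^2/v)\le\nu(\mathcal S_y)e^{4\sigma^2d}.
\]
Take a standard normal vector $g=(g_1,\dots,g_m)\in(\R^d)^m$, independent of the data, and put $h_l=\mu+\sqrt v\,g_l$. Let $\mathcal A$ be the event that all $h_l$ belong to $\mathcal S_y$. By \eqref{mass} and \eqref{omega},
\begin{equation}\label{lower}
\E_g\E_1[\omega1_{\mathcal A}]\ge\frac{\alpha}{16}\exp\{-2C_1m(1+d^2/n)-4\delta d\}
=\exp\{-4\delta d-o(k\wedge n)\}.
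\end{equation}
Here we used $m=O(k/d)$, $d\to\infty$, $k/d\le2d=o(n)$ and $kd=o(n^2)$.

\paragraph{Step 4: a linear constraint.}
Fix $g$, and let a bar denote the average over $l$. Equip $(\R^d)^m$ with the norm $(m^{-1}\sum_l\|x_l\|^2)^{1/2}$. On $\mathcal A$, the inequality \eqref{success} holds for all $h_l$ with the same value of $T$. So $(F(h_l))_l$ lies within $r+\eps d$ of an affine subspace of dimension at most $k$ that depends only on $g$.

The map $(x_l)\mapsto(\bar x,m^{-1/2}(x_l-\bar x)_l)$ is an isometry into the Euclidean space $\R^d\times\R^{md}$. It sends $(F(h_l))_l$ to
\[
\bigl(\sqrt n\,B^{1/2}\wh s+\wh M\bar h,\ \sqrt v\,\wh Z_g\bigr),\qquad
Z_g=m^{-1/2}\bigl(M(g_l-\bar g)\bigr)_{l\le m}.
\]
For a constant $q\ge0$, multiply the first component by $q\sqrt{d/n}\,B^{-1/2}$. This is a contraction for large $n$. Since $\|\wh M\bar h\|\le C_1d$ on $\mathcal A$, it turns $\wh M\bar h$ into a vector of norm $o(d)$. Define
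\[
V=\bigl(q\sqrt d\,X,\ \sqrt v\,(Z_g-\E_1Z_g)\bigr).
\]
We have shown that there are an orthogonal projection $P$ of corank at most $k$ and a vector $w$, neither depending on the data, such that
\begin{equation}\label{ball}
\|P\wh V-w\|\le r+2\eps d\qquad\text{on }\mathcal A .
\end{equation}

Pass to a subsequence along which either $k/d$ is bounded and $m$ is constant, or $k/d\to\infty$. Put $j=k-d$ in the first case and $j=k+\lceil\eps k\rceil$ in the second. The $i$-th eigenvalue of $\Var M$ is at most $Cd^2/i$. So in both cases $\Lambda(M,j)\ge\Lambda(M,k-d)-C\eps d^2$.

Now apply Lemma~\ref{Lspec} and use \eqref{gap} and $r\le Cd$. If $\eps$ is small in terms of $\eta_1$ and $K$, then outside a set of $g$ of probability at most $2e^{-ck}$,
\begin{equation}\label{good}
\|g\|^2\le4md,\qquad v\Lambda(Z_g,j)\ge(r+2\eps d)^2+\eps d^2 .
\end{equation}
Call such $g$ good. For good $g$, \eqref{frob} and Minkowski's inequality give
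\begin{equation}\label{Zmom}
\E_1|u^\top Z_g|^4\le Cd^2\quad(\|u\|=1),\qquad \E_1\|Z_g\|^4\le Cd^4 .
\end{equation}
Thus $\Sigma=v\Var Z_g$ satisfies $\|\Sigma\|\le C_0d$ and $\tr\Sigma\le C_0d^2$, where $C_0$ depends only on $K$. It remains to show that \eqref{ball} is too unlikely for \eqref{lower} to hold.

\paragraph{Step 5: the case $k/d\to\infty$.}
Take $q=0$ and $\delta=1$, and let $g$ be good. Let $P'$ project onto the part of the range of $P$ that is orthogonal to the $\lceil\eps k\rceil$ leading eigenvectors of $\Var V$. Then \eqref{ball} holds with $P'$ and $P'w$, and
\[
\tr\Var(P'V)\ge v\Lambda(Z_g,j),\qquad \|\Var(P'V)\|\le C_0d^2/(\eps k).
\]
Lemma~\ref{Llap}, Markov's inequality, \eqref{good} and \eqref{Zmom} give
\[
\P_{\theta_1}(\mathcal A)\le\inf_{t>0}\exp\Bigl\{-\frac{t\eps d^2}{2}+Ct^2d^4\Bigl(\frac1{\eps k}+\frac1n\Bigr)\Bigr\}\le e^{-c\eps^3(k\wedge n)} .
\]
Further,
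\[
\omega\le(1+m)^{d/2}e^{\|z\|^2/2}=e^{O(d\log(k/d))}=e^{o(k\wedge n)},
\]
because $k/d\to\infty$, $n/d\to\infty$ and $k/d\le(n/d)^2$. Adding the contribution of the $g$ that are not good, we bound the left side of \eqref{lower} by $\exp\{-(c\eps^3-o(1))(k\wedge n)\}$. Since $d=o(k\wedge n)$, this contradicts \eqref{lower}.

\paragraph{Step 6: the case $k=O(d)$.}
Now $\omega$ cannot be replaced by its maximum. We use instead that $W$ is almost uncorrelated with the score. In this case $\sigma$ is constant. Choose $q$ so that $q^2\sigma^2/(1+\sigma^2)=C_0$, and put $t=\eps/C_0^2$.

For good $g$, apply Lemma~\ref{Lcond} to $X$ and $\sqrt{t/d}\,PV$. Its moment conditions follow from $(m)$ and \eqref{Zmom}. By the end of Step 2, $\|\Cov(Z_g,X)\|=o(\sqrt d)$. Hence the matrix $\Sigma_\sigma$ of that lemma is
\[
(t/d)\,P\Omega P+o(1),\qquad \Omega=\diag(C_0d\,I_d,\ \Sigma).
\]
The $d$ largest eigenvalues of $\Omega$ come from its first block. By interlacing, the $i$-th eigenvalue of $P\Omega P$ is therefore at least the $(i+k-d)$-th eigenvalue of $\Sigma$. Using $\log(1+x)\ge x-x^2/2$, we get
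\[
\log\det(I+\Sigma_\sigma)\ge(t/d)\,v\Lambda(Z_g,k-d)-t^2C_0^2d/2-o(d).
\]
Together with \eqref{ball} and \eqref{good} this gives, uniformly over good $g$,
\begin{align*}
\E_1[\omega1_{\mathcal A}]
&\le e^{t(r+2\eps d)^2/(2d)}\,\E_1\bigl[\omega\,e^{-t\|P\wh V-w\|^2/(2d)}\bigr]\\
&\le\exp\{-t\eps d/2+t^2C_0^2d/4+o(d)\}=\exp\{-\eps^2d/(4C_0^2)+o(d)\}.
\end{align*}
The same lemma with $Z=0$ gives $\E_1\omega\le e^{o(d)}$. So the remaining $g$ contribute at most $e^{-cd+o(d)}$. The left side of \eqref{lower} is thus at most $\exp\{-c\eps^2d+o(d)\}$, where $c$ does not depend on $\delta$. The choice $\delta<c\eps^2/4$ contradicts \eqref{lower}. Theorem~\ref{Tlow} is proved. \qed

\subsection{Proof of the upper bound}

The statistic stores the leading principal components of $\wh M$. In the remaining part of the term $\wh WB\theta$ it replaces $\theta$ by an estimate.

Fix $b\in(0,1)$ and define $d$ and $P_d$ as in Step 1. All other symbols refer to the full model again, and the implied constants may depend on $b$. Let $\Pi$ be the orthogonal projection of the matrix space onto the span of the $(k-p)\wedge p^2$ leading eigenvectors of the curvature operator. Put
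\[
M_1=B^{-1/2}P_d\,\Pi(M),\qquad M_2=WB-M_1 .
\]
Then $\|M_1\|_F\le b^{-1/2}\|M\|_F$ and $B^{1/2}M_2=P_d(M-\Pi(M))+(I-P_d)M$. Hence
\begin{equation}\label{M2}
\E_0\|B^{1/2}M_2\|_F^2\le\Lambda_G(k-p)+C\pG\sum_{j>d}b_j .
\end{equation}
Let $T$ consist of the coordinates of $\Pi(\wh M)$ and of the vector
\[
T_1=\wh s+\frac1{\sqrt n\,(n-1)}\sum_{i\ne j}M_2(Y_i)\,s(Y_j).
\]
With $\theta'=\E_\theta s$ and $Q=\sqrt n\,D_G^{-1}(I+N_\theta)$, define
\[
A(\theta)T=Q\,(T_1+\wh M_1\theta'),\qquad a(\theta)=\E_\theta[A(\theta)T].
\]
Since $\theta'-\theta=O(\|\theta\|^2)$, the relation \eqref{score} also holds with $WB\theta'$ in place of $WB\theta$. By \eqref{negl}, up to a term with mean square $o(\pG^2/n)$, the remainder $R(\theta)$ equals
\begin{equation}\label{Ustat}
\frac1{\sqrt n\,(n-1)}\sum_{i\ne j}V_iX_j,\qquad V_i=QM_2(Y_i),\quad X_j=s(Y_j)-\theta' .
\end{equation}

Write $V=QM_2$. By Lemma~\ref{Lloc},
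\[
\|V\|_F\le(1+o(1))\bigl\{\|B^{1/2}M_2\|_F+\|B^{1/2}N_\theta WB\|_F+\|N_\theta\|\,\|M_1\|_F\bigr\}.
\]
By \eqref{frob}, in $L_4(\P_t)$ for every $t\in U$, the first term in braces is $O(\pG)$ and the other two are $o(\pG)$. So \eqref{change} gives
\begin{equation}\label{V2}
\E_\theta\|V\|_F^2\le\E_0\|B^{1/2}M_2\|_F^2+o(\pG^2).
\end{equation}

Split $V_i=\E_\theta V+V_i^\circ$. The bound on $\E_\theta W$ in Lemma~\ref{Lloc} implies $\|\E_\theta V\|_F^2=O(\pG\|\theta\|^4)$. Hence the part $(\E_\theta V)\wh X$ of \eqref{Ustat} has mean square $o(\pG^2/n)$. The other part is a degenerate $U$-statistic, with mean square
\[
\frac1{n-1}\Bigl\{\E_\theta\|V_1^\circ X_2\|^2+\E_\theta\langle V_1^\circ X_2,V_2^\circ X_1\rangle\Bigr\}.
\]
The first expectation is at most $(1+o(1))\E_\theta\|V\|_F^2$.

By the Cauchy--Schwarz inequality, the second expectation is at most the squared Euclidean norm of the array $\E_\theta[V\otimes s]-\E_\theta V\otimes\theta'$. We have $\E_0[V\otimes s]=0$, because $V$ is linear in $W$. By \eqref{frob}, the inner product of $V\otimes s$ with any array of norm one is $O(\pG)$ in $L_2(\P_t)$. So \eqref{change} gives $\|\E_\theta[V\otimes s]\|=O(\|\theta\|\pG)$, and the second expectation is at most $o(\pG^2)$.

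Combining this with \eqref{M2} and \eqref{V2}, we obtain
\[
\sup_{\theta\in\Theta_n}n\,\E_\theta\|R(\theta)\|^2\le\Lambda_G(k-p)+C\pG\sum_{j>d}b_j+o(\pG^2).
\]
Let $b$ tend to zero sufficiently slowly and use $(G)$. This proves Theorem~\ref{Tup}. \qed

\section{Examples}\label{Sex}

In the first example the curvature is spread over about $p^2/2$ directions. In the second it is concentrated in $p$ directions.

\subsection{Regression with Gaussian design}

One observation is a pair $(X,Z)$. Here $X\sim\mathcal N(0,I_p)$, and given $X$ the response $Z$ has the log-density $f(z,X^\top\theta)$. We consider three cases:
\begin{itemize}
\item linear regression with standard normal errors;
\item logistic regression, with $z=\pm1$ and $f(z,u)=zu-\log(2\cosh u)$;
\item linear regression with Student errors, scaled to have unit Fisher information.
\end{itemize}
In each case the second and third derivatives of $f$ in $u$ are bounded, and $\partial_uf(Z,0)$ is sub-Gaussian. So $(\ell)$ and $(m)$ hold. The Hessian also has the exponential moments required in \cite{Sp}.

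Put $\chi=-\partial_u^2f(Z,0)$ and $\varkappa=\E_0\chi^2$. In the first two cases $\varkappa=1$. Under $\P_0$ the response is independent of $X$, the score is odd in $X$, and the Hessian is even. Hence $\Gamma=0$ and $W=I-\chi XX^\top$. The entries $W_{ij}$, $i<j$, have variance $\varkappa$. They are uncorrelated with each other and with the diagonal. So the curvature operator has the eigenvalues
\[
\varkappa\,b_ib_j(b_i+b_j),\qquad i<j,
\]
and its other eigenvalues sum to $(3\varkappa-1)\tr B^3=O(\pG)$. In particular,
\[
\Lambda_G(j)=\varkappa\,\pG\tr B^2+O(j+\pG),\qquad \Lambda_0(j)=\varkappa(p^2-2j)_++O(p).
\]
Corollary~\ref{Cexact} now gives the following result.

\begin{theorem}\label{Treg}
In these regression models suppose $(G)$, $k\ge p$ and $k\pG=o(n^2)$. If $G=0$, then
\begin{equation}\label{reg0}
n\,\mathcal R_n(k)=\varkappa\,(p^2-2k)_++o(p^2).
\end{equation}
For general $G$, if also $k=o(\pG^2)$, then
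\begin{equation}\label{regG}
n\,\mathcal R_n(k)=\varkappa\,\pG\tr B^2+o(\pG^2).
\end{equation}
\end{theorem}

Condition $(G)$ implies $\tr B^2\asymp\pG$. So under the assumptions of \eqref{regG} no expansion improves the order in \eqref{spok}. By Theorem~\ref{Tlow} this is true in probability as well as in mean square. Formula \eqref{reg0} shows the price of passing the critical dimension. For $n^{1/2}\le p\ll n^{2/3}$, a vanishing remainder requires $k\ge(1-o(1))p^2/2$, the size of the whole observed information matrix.

\paragraph{Sobolev penalty.}
Let $G=\diag(g_0j^\beta)$ with a fixed $\beta>1/2$ and $g_0=g_0(n)>0$. Then $b_j=\{1+(j/J)^{2\beta}\}^{-1}$ with $J=(n/g_0^2)^{1/(2\beta)}$. Suppose that $J\to\infty$, $J=o(n)$ and $p/J\to\infty$. Comparison of sums with integrals shows that $\pG\asymp J$, that $(G)$ holds, and that
\[
\frac{\tr B^2}{\pG}\to\frac{\int_0^\infty(1+x^{2\beta})^{-2}dx}{\int_0^\infty(1+x^{2\beta})^{-1}dx}=1-\frac1{2\beta}.
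\]
For $p\le k\ll\min(\pG^2,n^2/\pG)$ we conclude that
\[
\mathcal R_n(k)=(1+o(1))\,\varkappa\Bigl(1-\frac1{2\beta}\Bigr)\frac{\pG^2}{n}.
\]

\subsection{A curved Gaussian family}

Let $G=0$ and $Y\sim\mathcal N(\mu(\theta),I_{2p})$, where
\[
\mu(\theta)=\bigl(\theta,\ \theta^\top S_1\theta/2,\dots,\theta^\top S_p\theta/2\bigr).
\]
Suppose that the symmetric matrices $S_j$ satisfy $\sum_j(u^\top S_jv)^2\le1$ for all unit $u,v$. Then the derivatives of $\mu$ are bounded on $U$, and $(\ell)$ and $(m)$ hold. The matrix $W$ is the combination of the $S_j$ whose coefficients are the last $p$ coordinates of $Y$. So $\gamma^2=\sum_j\|S_j\|_F^2$.

This sum can be of order $p^2$. Indeed, by a net argument, a $p\times p\times p$ array of independent standard normals has norm $O(\sqrt p)$ as a trilinear form with high probability. It suffices to symmetrize its slices and multiply them by $c/\sqrt p$.

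For such a model, with $p\to\infty$ and $p=o(n)$, Corollary~\ref{Cexact} gives $\mathcal R_n(p)\sim\gamma^2/n\asymp p^2/n$. On the other hand $\mathcal R_n(2p)=0$, since the score is affine in the sample mean. Thus the exact count of dimensions in Step 6 is needed for a result that covers all models.

\appendix

\section{Lower deviation bounds for quadratic forms}

Both lemmas start from the identity
\begin{equation}\label{four}
e^{-\|x\|^2/2}=\E_ge^{\mathrm i\,g^\top x},\qquad g\sim\mathcal N(0,I).
\end{equation}
Its use for small ball probabilities is a form of Esseen's method; see \cite{FS}. The real version of the identity is used for upper deviations in \cite[Appendix A]{Sp}. As before, $\wh Z$ is the sum of $n$ independent copies of $Z$ divided by $\sqrt n$.

\subsection{A dimension-free bound}

\begin{lemma}\label{Llap}
Let $Z$ be a centered random vector with covariance $\Sigma$ and $\E\|Z\|^4\le S^2$. For every $t>0$ and every vector $w$,
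\[
\log\E\exp\bigl(-t\|\wh Z-w\|^2/2\bigr)\le-\frac t2\tr\Sigma+t^2\Bigl(\frac{\|\Sigma\|S}{2}+\frac{S^2}{n}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\phi$ be the characteristic function of $Z$, and let $Z'$ be the difference of two independent copies of $Z$. By \eqref{four} the expectation is at most $\E_g|\phi(\sqrt{t/n}\,g)|^n\le\E_ge^{-F(g)/2}$, where
\[
F(g)=n\bigl\{1-|\phi(\sqrt{t/n}\,g)|^2\bigr\}=2n\,\E\sin^2\bigl(\sqrt{t/n}\,g^\top Z'/2\bigr).
\]
By the triangle inequality in $L_2$, the function $\sqrt F$ is Lipschitz with constant $\sqrt\kappa$, where $\kappa=t\|\Sigma\|$. So $\|\nabla F\|^2\le4\kappa F$.

We use Herbst's argument; see \cite{BLM}. Put $\psi(x)=\log\E_ge^{-xF}$. Inequality \eqref{LSI}, applied to the density proportional to $e^{-xF}$, gives $x\psi'-\psi\le-2\kappa x^2\psi'$. This says that $(1/x+2\kappa)\psi(x)$ does not increase. Its limit at zero is $-\E_gF$. Therefore
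\[
\psi(1/2)\le-\frac{\E_gF}{2(1+\kappa)}\le-\frac{\E_gF}{2}+\frac{\kappa\,\E_gF}{2}.
\]
Finally, $\E_gF=n\,\E\{1-e^{-t\|Z'\|^2/(2n)}\}$ and $\E\|Z'\|^4\le16S^2$. Hence $t\tr\Sigma-2t^2S^2/n\le\E_gF\le t\tr\Sigma\le tS$, and the claim follows.
\end{proof}

\subsection{A bound given a noisy value of the score}

The next lemma combines \eqref{four} with exponential tilting.

\begin{lemma}\label{Lcond}
Let $d\to\infty$, $d=o(n)$ and $N=O(d)$, and fix $\sigma>0$ and $K_1>0$. Let $(X,Z)$ be a centered random vector in $\R^d\times\R^N$ with $\|\Var X-I\|\to0$. Suppose that $\E e^{|u^\top X|/K_1}\le2$ and $\E|u^\top Z|^4\le K_1^4$ for all unit vectors $u$ of the appropriate dimension. For $\|z\|=O(\sqrt d)$ put
\[
\omega=\frac{\varphi_{\sigma^2}(z-\wh X)}{\varphi_{1+\sigma^2}(z)},\qquad
\Sigma_\sigma=\Var Z-\frac{\Cov(Z,X)\Cov(X,Z)}{1+\sigma^2}.
\]
Then
\[
\sup_w\E\bigl[\omega\,e^{-\|\wh Z-w\|^2/2}\bigr]\le e^{o(d)}\det(I+\Sigma_\sigma)^{-1/2},
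\]
uniformly over all $Z$ that satisfy the assumptions.
\end{lemma}

\begin{proof}
With $u=z/(1+\sigma^2)$, completing the square gives
\[
\omega=(1+\sigma^{-2})^{d/2}\,e^{u^\top\wh X-\|u\|^2/2}\,e^{-\|\wh X-u\|^2/(2\sigma^2)} .
\]
Put $V=(X/\sigma,Z)$. By \eqref{four} the expectation in question is at most $(1+\sigma^{-2})^{d/2}\E_g|\Psi(g)|$, where
\[
\Psi(g)=e^{-\|u\|^2/2}(\E e^\zeta)^n,\qquad \zeta=(u^\top X+\mathrm i\,g^\top V)/\sqrt n .
\]
Fix a constant $C_2$ and let $\|g\|^2\le C_2d$. We have $|e^\zeta-1-\zeta-\zeta^2/2|\le|\zeta|^3e^{|\operatorname{Re}\zeta|}$. H\"older's inequality gives
\[
\E e^\zeta=1+\E\zeta^2/2+O\bigl((d/n)^{3/2}\bigr).
\]
Since $|1+x|\le\exp(\operatorname{Re}x+|x|^2/2)$ for complex $x$, and $\Var X=I+o(1)$, it follows that
\[
|\Psi(g)|\le\exp\{-g^\top(\Var V)g/2+o(d)\}.
\]
For all other $g$ we use $|\Psi(g)|\le\Psi(0)\le e^{o(d)}$. These $g$ have probability at most $2^{(d+N)/2}e^{-C_2d/4}$. For large $C_2$ this is less than $\det(I+\Var V)^{-1/2}=e^{-O(d)}$. Thus
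\[
\E_g|\Psi(g)|\le e^{o(d)}\det(I+\Var V)^{-1/2}.
\]
By the Schur complement formula, $\det(I+\Var V)=e^{o(d)}(1+\sigma^{-2})^d\det(I+\Sigma_\sigma)$. The claim follows.
\end{proof}

\section{A bound for the spectrum along random directions}

The last lemma says that a few Gaussian directions suffice to see the tail of the spectrum of a random matrix. The first part of its proof follows the usual analysis of empirical eigenvalues in kernel principal component analysis; cf.\ \cite{SWCK}.

\begin{lemma}\label{Lspec}
Let $M$ be a random $d\times d$ matrix with $\Var(u^\top Mv)\le C$ for all unit $u,v$. Let $k\ge d$, $0\le j\le2k$, $\eps\in(0,1)$ and $m\ge k/(\eps^2d)$. For fixed $g\in(\R^d)^m$ put $Z_g=m^{-1/2}(M(g_l-\bar g))_{l\le m}$. If $g$ is standard normal, then with probability at least $1-2e^{-ck}$,
\[
\|g\|^2\le4md,\qquad \Lambda(Z_g,j)\ge\Lambda(M,j)-C\eps d^2 .
\]
\end{lemma}

\begin{proof}
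We may center $M$. Let $\mathcal K$ be its covariance operator, so that $\tr\mathcal K\le Cd^2$. For a symmetric matrix $S$, let $\mathcal M_S$ be the operator of right multiplication by $S$. The nonzero eigenvalues of $\Var Z_g$ are those of $\mathcal K^{1/2}\mathcal M_S\mathcal K^{1/2}$ with
\[
S=m^{-1}\sum_{l\le m}(g_l-\bar g)(g_l-\bar g)^\top .
\]
This $S$ has the law of $m^{-1}\sum_{l<m}g_lg_l^\top$. The operators $\mathcal K^{1/2}\mathcal M_{g_lg_l^\top}\mathcal K^{1/2}$ are independent with mean $\mathcal K$. Each has the squared Frobenius norm $\|\Var(Mg_l)\|_F^2\le Cd\|g_l\|^4$, where the variance is taken for fixed $g_l$.

The trace is linear, and the sum of the $j$ largest eigenvalues is $\sqrt j$-Lipschitz in the Frobenius norm. Therefore
\[
\E_g\Lambda(Z_g,j)\ge(1-1/m)\Lambda(M,j)-C\sqrt{jd^3/m}\ge\Lambda(M,j)-C\eps d^2 .
\]

By \eqref{var}, $\Phi(g)=\Lambda(Z_g,j)^{1/2}$ is a minimum of seminorms in $g$, each bounded by $C\sqrt{d/m}\,\|g\|$. So $\Phi$ is $C\sqrt{d/m}$-Lipschitz and $\E_g\Phi\le Cd$. An $a$-Lipschitz function of a standard normal vector has variance at most $a^2$, and it deviates from its mean by $x$ in a given direction with probability at most $e^{-x^2/(2a^2)}$; see \cite{BLM}. Hence, outside a set of probability $e^{-c\eps^2md}\le e^{-ck}$,
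\[
\Phi^2\ge(\E_g\Phi)^2-2\eps d\,\E_g\Phi\ge\E_g\Phi^2-Cd/m-C\eps d^2 .
\]
The same deviation bound gives $\P(\|g\|^2>4md)\le e^{-md/2}\le e^{-k/2}$.
\end{proof}

\end{document}
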